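# Absence of Spurious Local Minima in Very Deep ReLU Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plain ReLU networks of fixed width $M\ge3$ and large depth $L$, initialized at the identity plus independent Gaussian noise of variance $1/L$. Their truncation maps sweep the data with a randomly moving cone, which singles out the training points one at a time. We deduce two results, valid for any number of samples and throughout the region that gradient flow can reach in bounded time: $(i)$ no spurious local minimum survives as $L\to\infty$, and $(ii)$ the neural tangent kernel is bounded below uniformly in $L$, unless two features collide. The same regime contains zero loss networks. Inputs in $\mathbb R^d$ require only width $\max(d+1,3)$.

## 1. Introduction

Most guarantees for the training of ReLU networks ask for a layer whose width grows with the number $N$ of samples. Narrow networks can also fit data, but their minimizers are usually built by hand, and their loss typically has suboptimal local minima. We ask whether depth alone, at fixed width, can make the loss benign in the region that training explores.

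Chen and Ewald (2025) describe narrow networks geometrically. Let $\Phi_\ell$ be the composition of the affine parts of the first $\ell$ layers, and let $\sigma$ be the ReLU function. When the weights are invertible, the $\ell$-th hidden layer is
$$x^{(\ell)}=\Phi_\ell\circ\tau_\ell\circ\cdots\circ\tau_1(x),\qquad \tau_\ell:=\Phi_\ell^{-1}\circ\sigma\circ\Phi_\ell .$$
The *truncation map* $\tau_\ell$ fixes a cone in input space and pushes all other points onto its boundary. Chen and Ewald reach zero loss by placing cones that single out the classes one after another, which requires sequentially linearly separable data. We show that a randomly moving cone performs a sequential separation by itself, and that training cannot undo this in bounded time.

We write the hidden weights and biases as
$$(W_\ell\,|\,b_\ell)=(\mathrm{Id}\,|\,0)+\frac{\text{standard Gaussian matrix}}{\sqrt L}+\frac{U_\ell}{L}.$$
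The first two terms are the initialization, and $U$ is the change made by training. We call $\|U\|:=(L^{-1}\sum_\ell|U_\ell|^2)^{1/2}$ its *energy*. Gradient flow with learning rate $1/L$, run for any fixed time, has energy bounded independently of $L$.

We assume only that the inputs are distinct and nonnegative, and that each has a zero coordinate. Translating and padding with one zero achieves this. Informally, the main result is the following.

**Theorem (Theorem 5).** *For almost every initialization and every data set, the following holds at large depth. From any network of bounded energy whose loss is at least $\epsilon$, a change of energy at most $\rho$ lowers the loss by an amount independent of the depth. Here $\epsilon,\rho>0$ and the energy bound are arbitrary.*

The second result concerns gradients.

**Theorem (Theorem 6 and Proposition 7).** *In the same region, the smallest eigenvalue of the tangent kernel is bounded below, uniformly in the depth, wherever the features of the data are separated. They are separated at initialization.*

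Bounded energy is much weaker than staying in the linearized regime: it suffices to place the features at any prescribed distinct positive points (Theorem 9).

The proofs rest on one observation. When a facet of the cone lets go of a data point, the Brownian path formed by the initial weights has a local minimum in a direction determined by that point. If a point in a different position were touching the cone at that moment, the path would be extremal in a second direction as well. Brownian paths have no such corners, and a drift of finite energy cannot create one. Hence the last layers that move a data point touch no other, and conjugating them by an affine map steers that point alone.

The results have limits. The constants come from compactness, so their dependence on $N$ is not quantified. Near a collision of features, we do not exclude local minima whose basins shrink as $L\to\infty$. We prove global convergence of gradient flow only after rescaling the output (Section 6.1).

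### 1.1 Related Work

The **loss landscape of ReLU networks** has spurious local minima at which the network is affine on the data (Yun et al., 2019; He et al., 2020). Chen and Ewald (2023) find others by collapsing only some of the classes. The positive results of Nguyen (2019), Li, Ding and Sun (2022) and, for deep networks, Karhadkar et al. (2024) use a layer of width at least $N$. Lower bounds on the tangent kernel use a layer of width about $N$ (Nguyen et al., 2021), or about $\sqrt N$ for smooth activations (Bombari et al., 2022). Here the width does not depend on $N$.

**Infinite-depth limits** usually modify the activation (Li, Nica and Roy, 2022) or use nonlinear residual blocks (Barboni et al., 2022; Chizat, 2025). Plain networks with near-identity weights were trained by Zagoruyko and Komodakis (2017). Zhang and Schaeffer (2020) observed that a ReLU applied after a near-identity map discretizes a sweeping process. At initialization, our network is the projected Euler scheme for a reflected diffusion (Słomiński, 2001).

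The closest work is that of Gassiat and Suciu (2024) on **rough initialization of control systems**. The idea that Brownian initial weights exclude degenerate points at finite energy is theirs. They assume smooth vector fields satisfying Hörmander's condition. Our vector fields are affine, so that condition fails once $N>M+1$, and all further controllability must come from the boundary. Rough path theory also does not give stability here, since linear reflected rough equations can have many solutions (Gassiat, 2021).

Finally, Lemma 1 is a drift-stable version of classical facts on **Brownian cone points** (Evans, 1985; Cranston et al., 1989). Lemma 4 adapts the $p$-variation estimates for reflection of Falkowski and Słomiński (2015).

### 1.2 Outline of Paper

Section 2 fixes notation, and Section 3 proves estimates that are uniform in depth. Section 4 states the main theorems. Section 5 constructs zero loss networks. Section 6 discusses gradient flow and the hypotheses. The main theorems are proved in Section 7, and the facts about Brownian paths in Appendix A.

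## 2. Setting and Notation

Fix $M\ge3$ and $Q\le M$. We consider networks
$$x^{(0)}=x,\qquad x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\mathbb R^M\quad(1\le\ell\le L),\qquad f(x)=W_{L+1}x^{(L)}+b_{L+1}\in\mathbb R^Q,$$
and call $x^{(L)}$ the *feature* of $x$. Let $\mathbb R^M_+$ be the closed positive orthant and $\hat x:=(x,1)$.

A *data set* consists of distinct points $x_1,\dots,x_N\in\partial\mathbb R^M_+$ and labels $y_i\in\mathbb R^Q$. The cost is
$$\mathcal C:=\frac12\sum_{i=1}^N|f(x_i)-y_i|^2 .$$

Let $\mathbb A:=\mathbb R^{M\times(M+1)}$ with the Frobenius inner product. When its elements are multiplied, they are padded with a zero last row. Let $B$ be a two-sided standard Brownian motion in $\mathbb A$, and $t_\ell:=\ell/L$. We write
$$(W_\ell-\mathrm{Id}\,|\,b_\ell)=B(t_\ell)-B(t_{\ell-1})+\frac{U_\ell}{L},\qquad \|U\|^2:=\frac1L\sum_{\ell=1}^L|U_\ell|^2. \tag{1}$$
The sequence $U$ is arbitrary, and may depend on all of $B$. Let $\mathcal P_L(R)$ be the set of networks with $\|U\|,|W_{L+1}|,|b_{L+1}|\le R$ for which the $Q$ singular values of $W_{L+1}$ are at least $1/R$.

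Using one Brownian motion for all depths is only a coupling. An almost sure statement about all large $L$ gives a high probability statement at each large depth.

Given $c=(c_1,\dots,c_N)\in(\mathbb R^M)^N$, backpropagation computes the gradient of $\sum_i\langle c_i,x_i^{(L)}\rangle$ with respect to $(W_\ell|b_\ell)$ as
$$G_\ell=\sum_i q_{i,\ell}\,(\hat x_i^{(\ell-1)})^T,\qquad q_{i,L}=D_{i,L}c_i,\qquad q_{i,\ell}=D_{i,\ell}W_{\ell+1}^Tq_{i,\ell+1}. \tag{2}$$
Here $D_{i,\ell}$ is the diagonal matrix of derivatives of $\sigma$, with any value in $[0,1]$ allowed at a vanishing preactivation. Let $\mathcal G(c)$ be the convex hull of all sequences $G=(G_\ell)$ so obtained, normed as in (1).

For $c_i=W_{L+1}^T(f(x_i)-y_i)$, we call its elements *gradients of the cost*. They include all Clarke subgradients in the hidden parameters. Where no preactivation vanishes, $c\mapsto\|G\|^2$ is the quadratic form of the tangent kernel of the features.

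## 3. Cumulative Parameters and Moving Cones

A unit vector $v\in\mathbb A$ is *left-extremal* at time $t$ if
$$\liminf_{s\uparrow t}\frac{\langle B(s)-B(t),v\rangle}{|s-t|^{1/2}}\ge0,$$
and *right-extremal* if this holds for $s\downarrow t$. The relevant directions are
$$n_j(x):=e_j\hat x^T/|\hat x|,$$
and they are distinct for distinct pairs $(j,x)$. Fix $\gamma:=31/32$ and $\alpha:=0.49$, so that $\gamma<2\alpha$.

**Lemma 1.** *There is $\epsilon_0>0$ such that almost surely:*

*(a) If $v$ is both left- and right-extremal at $t\in(0,1)$, then no other direction is left-extremal at $t$.*

*(b) No direction is right-extremal at $0$, or left-extremal at a rational time.*

*(c) At no $t\in(0,1]$ are $n_1(0),n_2(0),n_3(0)$ all left-extremal.*

*(d) For $u=2^{-n}$, only $O(u^{-\gamma})$ times $t\in u\mathbb Z\cap[0,1]$ admit a unit vector $v$ with $\langle B(t-s)-B(t),v\rangle\ge-\epsilon_0\sqrt s$ for all $s\in[u^{1/2},u^{1/4}]$.*

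The proof is in Appendix A. The remaining lemmas of this section hold almost surely, for every $R$, all sufficiently large $L$, and all $\|U\|\le R$. Constants $C$ may depend on $B$ and $R$, but not on $L$ or $U$.

Write $\Phi_\ell x=W^{(\ell)}x+b^{(\ell)}$, where $W^{(\ell)}=W_\ell\cdots W_1$ and $b^{(\ell)}$ are the cumulative parameters. We identify $\Phi_\ell$ with the matrix by which it acts on $\hat x$. Set $m_\ell:=L^{-1}\sum_{r\le\ell}|U_r|$.

**Lemma 2.** *We have $|\Phi_\ell^{\pm1}|\le C$. For $k\le\ell$ and $u=t_\ell-t_k$,*
$$\big|\Phi_\ell\Phi_k^{-1}-\mathrm{Id}-(B(t_\ell)-B(t_k))\big|\le C(u^{2\alpha}+m_\ell-m_k). \tag{3}$$
*In particular, $|\Phi_\ell\Phi_k^{-1}-\mathrm{Id}|\le Cu^\alpha$.*

*Proof.* Let $\Psi_\ell$ denote $\Phi_\ell$ for $U=0$. This is the Euler scheme for the Itô equation $d\Psi=dB\,\Psi$, whose solution $\Psi(t)$ is invertible and $\alpha$-Hölder. The scheme converges uniformly with order $1/2$ in every moment (Pagès, 2018, Chapter 7). By Borel–Cantelli, for large $L$,
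$$\max_\ell|\Psi_\ell-\Psi(t_\ell)|\le L^{-1/3}. \tag{4}$$

For $U=0$, the matrix on the left of (3) is the martingale
$$\sum_{k<r\le\ell}(B(t_r)-B(t_{r-1}))(\Psi_{r-1}\Psi_k^{-1}-\mathrm{Id}).$$
Its $q$-th moment is $O(u^q)$ by the Burkholder inequality. Take $q$ large, and apply a union bound and Borel–Cantelli. This proves (3) for $u\le2L^{-1/3}$.

Given nearby times $s<t$, use this estimate and (4) with $L=\lceil(t-s)^{-3}\rceil$, rounding $s,t$ to the grid. We get
$$|\Psi(t)\Psi(s)^{-1}-\mathrm{Id}-(B(t)-B(s))|\le C(t-s)^{2\alpha}.$$
Together with (4), this proves (3) for $u>2L^{-1/3}$.

For general $U$, write $\Phi_\ell=\Psi_\ell Z_\ell$. Then
$$Z_\ell=(\mathrm{Id}+L^{-1}\Psi_\ell^{-1}U_\ell\Psi_{\ell-1})Z_{\ell-1}. \tag{5}$$
Since $|U_\ell|/L\le R/\sqrt L$ and $m_L\le R$, we have $|Z_\ell^{\pm1}|\le C$ and $|Z_\ell Z_k^{-1}-\mathrm{Id}|\le C(m_\ell-m_k)$. This gives (3). The last claim follows from $m_\ell-m_k\le R\sqrt u$. ∎

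A *trajectory* is a sequence $x^{(\ell)}$ started at any layer from a point of $\mathbb R^M_+$ of norm at most $R$. Its *contact layers* are those with $x^{(\ell)}\in\partial\mathbb R^M_+$. At all other layers, the truncation map leaves the point where it is.

**Lemma 3.** *Every trajectory satisfies $|x^{(\ell)}|\le C$. For $k\le\ell$, $u=t_\ell-t_k$ and every $j$, it satisfies $|x^{(\ell)}-x^{(k)}|\le Cu^\alpha$ and*
$$\langle B(t_k)-B(t_\ell),n_j(x^{(\ell)})\rangle\ge-x_j^{(\ell)}-C(u^{2\alpha}+m_\ell-m_k). \tag{6}$$
*For every $u\in(0,1]$, the times of its contact layers are covered by $Cu^{-\gamma}$ intervals of length $u$.*

*Proof.* Let $\kappa_r:=\sigma(-W_rx^{(r-1)}-b_r)$ and $K:=\sum_{k<r\le\ell}\kappa_r$. Then
$$x^{(\ell)}=\Phi_\ell\Phi_k^{-1}x^{(k)}+\sum_{k<r\le\ell}W^{(\ell)}(W^{(r)})^{-1}\kappa_r=x^{(k)}+K+O\big(u^\alpha(|\hat x^{(k)}|+|K|)\big). \tag{7}$$
Apply (7) up to the last layer $r\le\ell$ with $(\kappa_r)_j>0$. There $x_j^{(r)}=0$, so $K_j\le Cu^\alpha(|\hat x^{(k)}|+|K|)$. For small $u$ it follows that $|K|\le Cu^\alpha|\hat x^{(k)}|$. Iterating over short intervals gives the first two bounds.

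Now (3) and the first equality in (7) give
$$x^{(\ell)}-x^{(k)}=(B(t_\ell)-B(t_k))\hat x^{(\ell)}+K+O(u^{2\alpha}+m_\ell-m_k).$$
Since $x^{(k)}_j,K_j\ge0$ and $|\hat x^{(\ell)}|\ge1$, this implies (6).

For the covering bound, fix a small $\eta>0$ and let $u\ge1/L$ be small and dyadic. Discard those $t\in u\mathbb Z\cap[0,1]$ that lie within $2u^{1/4}$ of the starting time or satisfy
$$L^{-1}\sum_{|t_r-t|\le2u^{1/4}}|U_r|^2>\eta^2 .$$
There are $O(u^{-3/4})$ of them.

Suppose that $t$ is not discarded and that $x_j^{(\ell)}=0$ for some $t_\ell\in[t,t+u)$. For $s\in[u^{1/2},u^{1/4}]$, use (6) with $t_k$ nearest to $t-s$. The rounding errors are $O(u^\alpha)=O(s^{2\alpha})$, so
$$\langle B(t-s)-B(t),n_j(x^{(\ell)})\rangle\ge-C(s^{2\alpha}+\eta\sqrt s)\ge-\epsilon_0\sqrt s .$$
Lemma 1(d) bounds the number of such $t$. Taking $u\approx1/L$ shows that there are $O(L^\gamma)$ contact layers, which settles the case $u<1/L$. ∎

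The cone is too rough for Young integration, but its restriction to the contact layers is regular enough. This bounds all Jacobians.

**Lemma 4.** *Let $E$ be a set of layers whose times are covered by $Cu^{-\gamma}$ intervals of length $u$, for every $u\in(0,1]$. Let $D_r$ be diagonal matrices with entries in $[0,1]$, with $D_r=\mathrm{Id}$ for $r\notin E$. Then*
$$\Pi:=D_\ell W_\ell\cdots D_{k+1}W_{k+1}$$
*satisfies $|\Pi|\le C$. If also $(D_r)_{jj}=1$ for all $k<r\le\ell$, then $|\Pi e_j-e_j|\le\omega(t_\ell-t_k)$, where $\omega(u)=Cu^\beta$ for some $\beta>0$.*

*Proof.* By multilinearity and convexity, we may assume that the diagonal entries are $0$ or $1$. Choose $p\in(\gamma/\alpha,2)$, let $\beta:=\alpha-\gamma/p$, and write $[\,\cdot\,]_p$ for the $p$-variation of a finite sequence. List $k$, $\ell$ and the elements of $E$ between them as $\ell_0<\dots<\ell_n$, and put $A_i:=W^{(\ell_i)}$.

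A partition with endpoints among the $t_{\ell_i}$ has at most $Ch^{-\gamma}$ intervals longer than $h$. Summing over dyadic $h$ and using Lemma 2 gives
$$[A]_p+[A^{-1}]_p\le Cu^\beta,\qquad u=t_\ell-t_k .$$

Given $v_0$, define
$$v_i:=D_{\ell_i}A_iA_{i-1}^{-1}v_{i-1},\qquad J_i:=\sum_{1\le r\le i}(A_r-A_{r-1})A_{r-1}^{-1}v_{r-1},$$
so that $v_n=\Pi v_0$ and $v_i=D_{\ell_i}(v_{i-1}+J_i-J_{i-1})$. At each step, a coordinate of $J-v$ either stays constant or is reset to the same coordinate of $J$. Hence
$$[v]_p\le C(|v_0|+[J]_p).$$

For $p<2$, the inequality of Young (1936) states that $|\sum_r(A_r-A_{r-1})g_{r-1}|\le C_p[A]_p(\sup|g|+[g]_p)$ for any sequence $g$. Applying it on each interval of a partition gives
$$[J]_p\le Cu^\beta(|v_0|+[v]_p).$$

For small $u$, these two inequalities yield $[v]_p\le C|v_0|$ and $[J]_p\le Cu^\beta|v_0|$. Iteration proves $|\Pi|\le C$. In the second claim, each coordinate of $v_n-e_j$ is a difference of two values of that coordinate of $J$, and so is $O(u^\beta)$. ∎

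The difference of two trajectories evolves by a product $\Pi$, in which the $D_r$ are difference quotients of $\sigma$ and $E$ is the union of their contact layers. Thus $x^{(k)}\mapsto x^{(\ell)}$ is Lipschitz on bounded sets, uniformly in $k,\ell,L,U$.

For two parameters $U,U'$, the same recursion acquires a source term $O(|U_r-U_r'|/L)$. Their features therefore differ by at most $C\|U-U'\|$.

## 4. Local Minima and the Tangent Kernel

The next two theorems hold on one event of probability one, simultaneously for all data sets.

**Theorem 5.** *For all $R,\rho,\epsilon>0$, there are $\eta>0$ and $L_0$ with the following property. Let $L\ge L_0$, and consider a network in $\mathcal P_L(R)$ with $\mathcal C(U)\ge\epsilon$. Then, keeping its output layer, there is $U'$ with*
$$\|U'-U\|\le\rho,\qquad \mathcal C(U')\le\mathcal C(U)-\eta .$$

**Theorem 6.** *For all $R,\epsilon>0$, there are $\lambda>0$ and $L_0$ such that the following holds for every $L\ge L_0$ and every network in $\mathcal P_L(R)$.*

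*(a) If the features $x_i^{(L)}$ are at mutual distance at least $\epsilon$, then for all $c$ and all $G\in\mathcal G(c)$,*
$$\lambda\sum_i|c_i|^2\le\|G\|^2\le\lambda^{-1}\sum_i|c_i|^2 .$$

*(b) If the cost has a gradient with $\|G\|\le\lambda$, then the data can be partitioned so that, in each block, the features are within $\epsilon$ of one another and the outputs are within $\epsilon$ of the mean label of the block.*

By (b), training can stall at positive cost only where points with different labels have collided. By Theorem 5, even then there is a way down nearby. We defer both proofs to Section 7, and check here that there are no collisions at initialization.

**Proposition 7.** *Fix a data set and let $U=0$. Almost surely, the features converge to $N$ distinct points as $L\to\infty$.*

*Proof.* For Lipschitz coefficients and normal reflection in a convex domain, the projected Euler scheme converges uniformly and almost surely (Słomiński, 2001). So each trajectory converges to the solution of
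$$dX=dB\,\hat X+dK,\qquad X\in\mathbb R^M_+,$$
where $K_j$ increases only when $X_j=0$.

A continuous local martingale whose coordinates are orthogonal and have a common bracket is a time-changed Brownian motion (Revuz and Yor, 1999, Chapter V). This applies to $\int dB\,\hat X$. Hence $X$ is a time change of $M$ independent reflected Brownian motions. Planar Brownian motion does not hit points, so at most one coordinate of $X(t)$ vanishes at any $t>0$.

Suppose that two solutions $X,X'$ first meet at time $t>0$. As $M\ge3$, two coordinates $j,k$ of both solutions are positive on some interval $[s,t]$ with $s<t$ rational. On this interval, those two coordinates of $X-X'$ agree with a planar local martingale started at time $s$. Its coordinates are orthogonal, with common bracket $\int_s|X-X'|^2$. Almost surely it does not vanish while this bracket is positive, but it vanishes at time $t$. There are countably many choices of $s,j,k$, so a meeting has probability zero. ∎

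## 5. Zero Loss at Bounded Energy

We adapt the sequential construction of Chen and Ewald (2025) to single points. A *move* changes a finite configuration in $\mathbb R^M$ by replacing one point $z$ with a point $z'$, where some hyperplane through $z'$ strictly separates $z$ from all the other points.

**Lemma 8.** *Any configuration of $N$ distinct, numbered points can be turned into any other by finitely many moves, in which every point takes part.*

*Proof.* We first show that a point outside the convex hull $H$ of the others can be brought anywhere outside $H$. Since $\mathbb R^M\setminus H$ is connected, it suffices to do this locally. Choose affine coordinates centered at the given location with $H\subset\{x_1\le-2\}$, and let $T$ be large. Any point near $0$ can be moved to $(-1,T,0,\dots,0)$ using the hyperplane $x_1=-1$. It can then be moved to any point near $0$ using a level set of $x_1+2x_2/T$.

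Now choose coordinates in which $x_1$ is injective on each of the two configurations. Let $p_i:=(i^2-T,i,0,\dots,0)$ with $T$ large. Among all points under consideration, $p_i$ is the unique minimizer of $x_1-2ix_2$. We can therefore send each point to its own $p_i$, in decreasing order of first coordinate. Each of these relocations is reversible by the first paragraph, and the same procedure applies to the target. ∎

**Theorem 9.** *Almost surely, for every data set and all distinct $z_1,\dots,z_N$ in the open orthant, there is $R$ such that, for all large $L$, some $U$ with $\|U\|\le R$ gives $x_i^{(L)}=z_i$ for all $i$. In particular, if $Q<M$, then $\min_{\mathcal P_L(R)}\mathcal C=0$ for some $R$ and all large $L$.*

*Proof.* Take moves leading from $(x_i)$ to $(z_i)$. We build a Lipschitz path $\Lambda(t)$ of invertible affine maps with $\Lambda(0)=\Lambda(1)=\mathrm{Id}$. It begins with $\Lambda(t)x=x+t(1,\dots,1)$, and then has one time window for each move.

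For a move $z\to z'$, choose an orientation preserving affine map $\Lambda_0$ with $\Lambda_0z=(-1,w)$ and $\Lambda_0z'=(0,w)$, such that $w$ and the images of the other points are positive. In the window, let $\Lambda(t)=\Lambda_0+r(t)e_1$, where $r$ goes from $2$ to $0$ and back.

Between these stages, and after the last, let $\Lambda(t)$ send the current configuration into the open orthant. This is possible because $GL^+(M)$ is connected and we may add a large translation.

Let $\delta$ be small. Choose a smooth path $Z$ of affine maps with $Z(0)=\mathrm{Id}$ and $|\Psi Z-\Lambda|\le\delta$. For large $L$, prescribe
$$\Phi_\ell:=\Psi_\ell Z(t_\ell)S(t_\ell).$$
Here $S=\mathrm{Id}+O(\delta)$ is the identity in the initial stage, constant on each window, and linear elsewhere. By (5), the energy is bounded independently of $L$. By (4), $\Phi_\ell=\Lambda(t_\ell)+O(\delta)$.

We follow the points in input space. In the initial stage they move by $O(\delta)$, by the argument following (7). Between windows they do not move.

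Consider the window of a move $z\to z'$, first with $S=\mathrm{Id}$. Only the point $\tilde z=z+O(\delta)$ is truncated. The first facet pushes it in directions $z'-z+O(\delta)$, and each push ends on that facet. So it stays within $O(\delta)$ of the segment $[z,z']$, meets no other facet, and ends at some $z''=z'+O(\delta)$.

Now choose $S=\mathrm{Id}+O(\delta)$ on this window with $S\tilde z=\tilde z$ and $Sz'=z''$. This replaces each truncation map $\tau$ of the window by $S^{-1}\tau S$, so $\tilde z$ ends exactly at $z'$. Finally, choose $S(1)$ so that $\Phi_L=\mathrm{Id}$.

For the last assertion, fix $W_{L+1}$ of rank $Q$ and distinct $z_i$ with $W_{L+1}z_i=y_i$. Translate them into the open orthant, and absorb the translation into $b_{L+1}$. ∎

## 6. Additional Remarks

### 6.1 Gradient Flow

Freeze the output layer. A *gradient flow* is an absolutely continuous path with $\dot U=-G$ almost everywhere, where $G$ is a gradient of the cost (see Bolte and Pauwels, 2021). In the original parameters, the learning rate is $1/L$.

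At almost every time, each vanishing preactivation has zero derivative, so the chain rule gives $\dot{\mathcal C}=-\|G\|^2$. Hence $\|U(s)-U(0)\|^2\le s\,\mathcal C(0)$, and bounded training time implies bounded energy.

**Corollary 10.** *Almost surely, for all inputs and all $R,\epsilon>0$, there are $\mu,\delta>0$ such that the following holds for all large $L$ and all labels. Suppose that a network in $\mathcal P_L(R)$ has $\epsilon$-separated features and cost at most $\delta$. Then every gradient flow from it satisfies $\mathcal C(s)\le e^{-2\mu s}\mathcal C(0)$ and converges to a zero loss network.*

*Proof.* By the remark after Lemma 4, the features stay $\epsilon/2$-separated on a ball of radius $\rho$ independent of $L$. On this ball, Theorem 6(a) gives $\|G\|^2\ge2\mu\mathcal C$. So the cost decays as claimed, and
$$\frac{d}{ds}\sqrt{\mathcal C}\le-\sqrt{\mu/2}\,\|\dot U\|$$
while $\mathcal C>0$. The path has length at most $\sqrt{2\delta/\mu}$, which is less than $\rho$ for small $\delta$. ∎

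Consider the rescaled model $a(f-f_{\rm init})$ of Chizat et al. (2019). Training it amounts to training $f$ with labels $f_{\rm init}(x_i)+y_i/a$. By Proposition 7 and Corollary 10, gradient flow from the random initialization fits arbitrary labels at an exponential rate, once $a$ and $L$ are large. Neither the rate nor the threshold for $a$ depends on $L$.

### 6.2 The Hypotheses and Exact Collapse

The zero coordinate is needed. If all inputs lie in the open orthant, take $\Lambda\equiv\mathrm{Id}$ in Section 5. No point is then truncated, throughout a ball of radius independent of $L$. The least squares output layer gives a local minimum, which is spurious for generic labels when $N>M+1$. The extra neuron is thus as necessary here as it is for universal approximation (Hanin and Sellke, 2017).

The noise is also needed. If $W_\ell=\mathrm{Id}$ and $b_\ell=(1,\dots,1)/L$, the energy is bounded and the kernel has rank at most $M(M+1)$.

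Chen and Ewald (2025) collapse a whole class by sending it to the apex of a cone. Section 7 shows that, in the limit of large depth at bounded energy, no data point reaches the apex at a positive time. That mechanism of collapse is therefore unavailable here, and its absence lets us undo collisions.

## 7. Proofs of Theorems 5 and 6

Both proofs argue by contradiction from a sequence of networks with $L\to\infty$ and bounded energy. Fix $B$ satisfying Lemmas 1 and 2.

**Limit networks.** Let $\varphi^L_{s,t}:\mathbb R^M_+\to\mathbb R^M_+$ be the composition of the layers with $s<t_\ell\le t$. By Section 3 and the Arzelà–Ascoli theorem, along a subsequence,
$$\Phi_{\lfloor tL\rfloor}\to\Phi(t),\qquad m_{\lfloor tL\rfloor}\to m(t),\qquad\varphi^L_{s,t}(x)\to\varphi_{s,t}(x),$$
uniformly in $s,t$ and bounded $x$. We call the result a *limit network*.

The limits are continuous, $\varphi_{t,t'}\circ\varphi_{s,t}=\varphi_{s,t'}$, and the maps $\varphi_{s,t}$ are uniformly Lipschitz on bounded sets. If the $j$-th coordinate of $\varphi_{s,\cdot}(x)$ is positive on $[s,t]$, Lemma 4 gives
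$$|\varphi_{s,t}(x'+re_j)-\varphi_{s,t}(x')-re_j|\le\omega(t-s)\,r \tag{8}$$
for $x'$ near $x$ and small $r>0$.

A trajectory $X(t)=\varphi_{s,t}(x)$ has position $\xi(t):=\Phi(t)^{-1}X(t)$ in input space. It is *in contact* at time $t$ if $X(t)\in\partial\mathbb R^M_+$. Near any other time there are no contact layers for large $L$, so $\xi$ is locally constant. Let $X_i,\xi_i$ belong to the data point $x_i$, and call a time *free* if no data point is in contact.

Since $m'\in L^2$, the increments of $m$ are $o(|t-s|^{1/2})$. Suppose that the $j$-th coordinate of $X_i(t)$ vanishes.

- If $t>0$, then (6) shows that $n_j(X_i(t))$ is left-extremal at $t$.
- If $\xi_i$ is constant just after $t$, then $\Phi(s)\Phi(t)^{-1}X_i(t)\in\mathbb R^M_+$ for $s$ just after $t$. By (3), $n_j(X_i(t))$ is right-extremal at $t$.

Lemma 1(b,c) now gives three facts. Every rational time in $(0,1]$ is free. No $\xi_i$ is constant near time $0$, because $x_i\in\partial\mathbb R^M_+$. Finally, $X_i(t)\ne0$ for $t>0$.

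A *cluster* at time $t$ is a maximal set $P$ of indices with a common position $\xi_P(t)$. Clusters are singletons near time $0$. They can merge, but never split. The following lemma is the sequential separation performed by the cone.

**Lemma 11.** *Let $P$ be a cluster at a free time $t$. There is a free time $a<t$ such that a member and a nonmember of $P$ are never in contact simultaneously during $[a,t]$, and such that either*

*(i) $P$ is a cluster at time $a$ and $\xi_P(a)\ne\xi_P(t)$, or*

*(ii) $P$ is a union of several clusters at time $a$.*

*Proof.* Let $t_P$ be the time at which $P$ is formed, with $t_P=0$ for a singleton. Let $g\ge t_P$ be minimal such that $\xi_P$ is constant on $[g,t]$. Then $0<g<t$, and $P$ is in contact at $g$ by minimality.

At each contact time of $P$ in $[g,t]$, some direction $n_j(X_P)$ is extremal from both sides. Nonmembers have different positions, so by Lemma 1(a) none of them is in contact then. By continuity, none is in contact shortly before $g$ either.

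Choose a rational $a<g$ close to $g$. If $g>t_P$, minimality of $g$ lets us arrange (i). If $g=t_P$, then (ii) holds. ∎

**Proof of Theorem 6.** The upper bound in (a) follows from Lemmas 3 and 4. For the rest, we prove the following claim. If $c^L\to c$, $G^L\in\mathcal G(c^L)$ and $\|G^L\|\to0$, then
$$\sum_{i\in P}c_i=0\quad\text{for every cluster $P$ at time }1. \tag{9}$$

Transport (2) to input space by setting $\pi_{i,\ell}:=(W^{(\ell)})^Tq_{i,\ell}$. These vectors are bounded by Lemma 4, and $\pi_{i,\ell}=\pi_{i,\ell+1}$ unless $\ell$ is a contact layer of $x_i$. Both properties survive convex combinations.

Regard them as step functions of time, and pass to weak limits $\pi_i\in L^2[0,1]$. Each $\pi_i$ is constant near any time at which $X_i$ is not in contact. Near $t=1$, it is the image of $c_i$ under an invertible matrix independent of $i$. Taking the limit of $(W^{(\ell)})^TG_\ell\,\Phi_{\ell-1}^{-T}$ gives
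$$\sum_{i=1}^N\pi_i\,\hat\xi_i^{\,T}=0\quad\text{almost everywhere}. \tag{10}$$

We show by induction on $|P|$ that $\pi_P(t):=\sum_{i\in P}\pi_i(t)$ vanishes for every cluster $P$ at a free time $t$. Take $a$ from Lemma 11. Near each time in $[a,t]$, either all terms of (10) with $i\in P$ are constant, or all the other terms are. So $\sum_{i\in P}\pi_i\hat\xi_i^{\,T}$ is constant on $[a,t]$. Its last column gives $\pi_P(a)=\pi_P(t)$.

In case (i), the other columns give $\pi_P(t)(\xi_P(a)-\xi_P(t))^T=0$, so $\pi_P(t)=0$. In case (ii), $\pi_P(a)=0$ by the induction hypothesis. Taking $t=1$ proves (9).

If the lower bound in (a) failed, there would be such a sequence with $\sum_i|c_i|^2=1$ and only singleton clusters. This contradicts (9).

If (b) failed, take a sequence of counterexamples with gradients tending to zero and convergent output layers. The limit of $W_{L+1}^T$ is injective. By (9), the limiting output of each cluster is its mean label. The clusters then form the required partition for large $L$, a contradiction. ∎

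**Modifications.** Let $S(t)$ be a Lipschitz path of affine maps near the identity, with $S(0)=\mathrm{Id}$. To *modify* a limit network by $S$, replace $\Phi_\ell$ by $\Phi_\ell S(t_\ell)$ along the underlying sequence, and pass to a further subsequence. This adds
$$L\,\Phi_\ell\big(S(t_\ell)S(t_{\ell-1})^{-1}-\mathrm{Id}\big)\Phi_{\ell-1}^{-1}$$
to $U_\ell$. The change has energy $O(\operatorname{Lip}S)$, and the layers are unchanged wherever $S$ is constant. We use the following principle.

$(*)$ Let $\xi$ be a trajectory on $[a,t]$, and fix a neighborhood of its contact times. If $S$ equals a constant $S_0$ on this neighborhood and is everywhere close enough to the identity, then $S_0^{-1}\xi$ is a trajectory of the modified network. The same holds for all trajectories near $\xi$.

To see this, cut $[a,t]$ into finitely many intervals on which either $S\equiv S_0$ or $\xi$ is not in contact. On the former, the truncation maps are conjugated by $S_0$. On the latter, the constant point $S_0^{-1}\xi$ stays strictly inside the modified cones.

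**Lemma 12.** *Let $t$ be a free time.*

*(a) (Steering.) For each cluster $P$ at time $t$, choose $z_P$ near $\xi_P(t)$. There is a modification, equal to the identity on $[t,1]$, after which each $P$ is at $z_P$ at time $t$. If $z_P=\xi_P(t)$, then $S=\mathrm{Id}$ near all contact times of the members of $P$.*

*(b) (Tilting.) Let $P$ be a cluster at time $t$, and let $T$ be an affine map near the identity that fixes $X_P(t)$. There is a modification that preserves the layers after $t$, all $X_i$ on $[t,1]$, and all $\xi_i$ with $i\in P$ on $[0,t]$. For every contact time $s<t$ of a member $i\in P$, it preserves $X_i(s)$ and replaces $\varphi_{s,t}$ by $T\circ\varphi_{s,t}$ near $X_i(s)$.*

*In both cases, $\operatorname{Lip}S\to0$ as the prescribed changes tend to zero.*

*Proof.* (a) Apply Lemma 11 to each cluster at time $t$. In case (ii), apply it again to the smaller clusters at time $a$, and so on. This gives finitely many triples $(P,a,t')$, independent of the targets.

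For each triple, choose a Lipschitz cutoff $\chi_P$ supported in $(a,t')$. Let it equal $1$ near the contact times of members of $P$ in that interval, and $0$ near all contact times of nonmembers. This is possible because these compact sets are disjoint.

Define affine maps $S_P$, starting from the clusters at time $t$.

- In case (i), let $S_P$ fix $\xi_P(a)$ and send $z_P$ to $\xi_P(t')$. We can arrange $|S_P-\mathrm{Id}|=O(|z_P-\xi_P(t')|)$.
- In case (ii), let $S_P$ be the translation sending $z_P$ to $\xi_P(t')$. Give each smaller cluster $P'$ the target $S_P^{-1}\xi_{P'}(a)$ at time $a$.

Modify by the product of the paths $\mathrm{Id}+\chi_P(S_P-\mathrm{Id})$. Near the contact times of $i\in P$ in $[a,t']$, this product equals $S_P$. By $(*)$, the new trajectory of $i$ is $S_P^{-1}\xi_i$ on each such interval, and $\xi_i$ before the earliest one. These pieces match at their endpoints by construction.

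(b) Let $[t-h,t]$ consist of free times, and put $\tilde T:=\Phi(t)^{-1}T\Phi(t)$. By (a), steer every cluster $P'$ to $\tilde T^{-1}\xi_{P'}$ at time $t-h$. This leaves $P$ and nearby trajectories undisturbed. Then let $S$ pass linearly from $\mathrm{Id}$ to $\tilde T$ on $[t-h,t]$ and stay constant afterwards. No data point is truncated in this interval, and the claims follow from $(*)$. ∎

**Proof of Theorem 5.** Suppose the theorem fails. We obtain a limit network, with a limiting output layer of rank $Q$ and cost at least $\epsilon$. No finite succession of modifications of total energy less than $\rho$ lowers its cost. We will lower it with arbitrarily small energy.

Let $c_i$ be the gradient of the cost with respect to $X_i(1)$, and $c_P:=\sum_{i\in P}c_i$. Some $c_i$ is nonzero. If $c_P\ne0$ for a cluster at time $1$, steering that cluster slightly lowers the cost.

Otherwise, follow an index with $c_i\ne0$ until its cluster first has zero sum. At that time $s_0$, a cluster $P$ is formed from clusters $P_1,\dots,P_n$ with
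$$c_{P_1}\ne0,\qquad c_{P_1}+\dots+c_{P_n}=0. \tag{11}$$
The time $s_0$ is a contact time of $P$, so $0<s_0<1$. Let $\zeta:=X_P(s_0)$. Since $\zeta\neq0$, we can choose $j_0$ with $\zeta_{j_0}>0$.

**Transmitting a displacement to the output.** The trajectory $X_P$ never vanishes. We can therefore choose rational times $s_1<\dots<s_K=1$ after $s_0$ such that $\omega(s_{k+1}-s_k)\le1/2$ and some coordinate $j_k$ of $X_P$ is positive on $[s_k,s_{k+1}]$, with $j_0$ as above.

Along a suitable sequence $r\downarrow0$, the limits
$$w_k:=\lim_r\frac{\varphi_{s_0,s_k}(\zeta+re_{j_0})-\varphi_{s_0,s_k}(\zeta)}{r}$$
exist by the Lipschitz bound. By (8), $w_1\ne0$.

Suppose that $w_k\ne0$ but $w_{k+1}=0$. Tilt the cluster containing $P$ at time $s_k$ by a map whose linear part sends $w_k$ to $w_k+\delta e_{j_k}$, with $\delta>0$ small. Apply (8) at $x'=X_P(s_k)+rw_k$. Along a subsequence, the new $w_{k+1}$ lies within $\delta/2$ of $\delta e_{j_k}$, so it is nonzero.

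After finitely many tilts, $w:=w_K\ne0$. One more tilt at time $1$ ensures that $\langle c_{P_1},w\rangle\ne0$. These tilts have arbitrarily small total energy. They preserve all final features, the point $\zeta$, and the merger at $s_0$.

**Conclusion of proof.** By (11), some $P_q$ has $\langle c_{P_q},w\rangle<0$. Choose a rational $a<s_0$ so close to $s_0$ that $P_q$ is a cluster at time $a$ and its $j_0$-th coordinate is positive on $[a,s_0]$. Steer it to $X_{P_q}(a)+re_{j_0}$ at time $a$, keeping all other clusters in place. The energy needed tends to zero with $r$.

By (8), this cluster is at $\zeta+re_{j_0}+O(\omega(s_0-a)r)$ at time $s_0$. Along our sequence $r\downarrow0$, its final feature therefore changes by
$$rw+O(\omega(s_0-a)r)+o(r),$$
where the constant in the middle term does not depend on $a$. All other features are unchanged. So the cost changes by
$$r\langle c_{P_q},w\rangle+O(\omega(s_0-a)r)+o(r).$$
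This is negative if we first take $a$ close to $s_0$ and then $r$ small, a contradiction. ∎

## Appendix A. Geometry of Brownian Paths

Let $\nu$ be the standard Gaussian measure on $\mathbb A$. For a finite set $V$ of unit vectors and $\epsilon\ge0$, define
$$F_\epsilon(V):=\{z:\langle z,v\rangle\ge-\epsilon(1+|z|)\text{ for all }v\in V\}.$$
Let $\lambda_\epsilon(V)$ be the infimum of $\frac12\int|\nabla g|^2d\nu$ over all $g\in H^1(\nu)$ with $\int g^2d\nu=1$ that vanish almost everywhere outside $F_\epsilon(V)$.

The process $e^{-r/2}B(e^r)$ is a stationary, reversible Ornstein–Uhlenbeck process with this Dirichlet form. For $\epsilon>0$, kill it on leaving the interior of $F_{2\epsilon}(V)$. The spectral bound for the killed semigroup gives
$$\mathbb P\big(B(s)/\sqrt s\in F_\epsilon(V)\text{ for all }s\in[a,b]\big)\le(a/b)^{\lambda_{2\epsilon}(V)}. \tag{12}$$

The embedding $H^1(\nu)\subset L^2(\nu)$ is compact. Taking limits of minimizers shows that $\lambda_\epsilon(V)\uparrow\lambda_0(V)$ as $\epsilon\downarrow0$, and that finite infima are attained. We need two lower bounds.

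First, $\lambda_0(V)\ge k/2$ if $V$ consists of $k$ orthonormal vectors. Indeed, extend $g$ to be odd under each of the $k$ reflections. This preserves the Rayleigh quotient and leaves only Hermite components of degree at least $k$.

Second, $\lambda_0(\{v,v'\})>1/2$ if $v\ne v'$. By the same reflection argument, equality would force a minimizer to be a multiple of $\max(\langle z,v\rangle,0)$. This function does not vanish on the nonempty open set $\{\langle z,v\rangle>0>\langle z,v'\rangle\}$.

*Proof of Lemma 1.* (a) Fix unit vectors $v_0\ne v_0'$. Choose $\epsilon>0$ and $\theta<1$ such that
$$\theta\bar\lambda>1,\qquad\bar\lambda:=\lambda_{2\epsilon}(\{v_0\})+\lambda_{2\epsilon}(\{v_0,v_0'\}).$$
Suppose that (a) fails at some $t$, with directions $v,v'$ within $\epsilon$ of $v_0,v_0'$. For $u=2^{-n}$, let $t'\in u\mathbb Z$ be nearest to $t$. Hölder continuity gives $|B(t)-B(t')|=o(u^{\theta/2})$. Hence there is a rational $b>0$ such that, for all small $u$ and all $s\in[u^\theta,b]$,
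$$\frac{B(t'+s)-B(t')}{\sqrt s}\in F_\epsilon(\{v_0\}),\qquad\frac{B(t'-s)-B(t')}{\sqrt s}\in F_\epsilon(\{v_0,v_0'\}).$$

For a fixed $t'$, these two conditions are independent. By (12), the probability that some grid point satisfies both is $O(u^{\theta\bar\lambda-1})$, which tends to zero. Countably many such neighborhoods cover all pairs $v\ne v'$, and this proves (a).

(c) Use the same argument with only the backward condition and $V=\{n_1(0),n_2(0),n_3(0)\}$, for which $\lambda_0(V)\ge3/2$.

(b) Choose $\epsilon_0$ with $\lambda_{2\epsilon_0}(\{v\})\ge1/4$; by symmetry, this does not depend on $v$. Take a finite $\epsilon_0$-net of the unit sphere. An extremal direction at a fixed time forces the rescaled increments to stay in $F_{\epsilon_0}(\{v_0\})$ at all small scales, for some $v_0$ in the net. By (12) with $a\downarrow0$, this has probability zero.

(d) By the same net and (12), each grid time has the stated property with probability $O(u^{1/16})$. By Markov's inequality, there are more than $u^{-31/32}$ such times with probability $O(u^{1/32})$. Borel–Cantelli completes the proof. ∎
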